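# A SHARP ADDITION LAW FOR NONSYMMETRIC PRECONDITIONERS AND THE COST OF THE INEXACT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_0,\dots,A_m$ be nonsingular matrices, each of which preconditions the next: $\|I-A_kA_{k-1}^{-1}\|_2\le\delta_k<1$, with known $\delta_k$. We construct a stationary iteration for $A_mx=b$ whose convergence factor is at most $\rho=\tanh(\sum_k\operatorname{artanh}\delta_k)<1$. A step takes one solve with $A_0$ and one product with each of the other matrices, and no transposes. The factor is optimal: no deterministic method based on these operations guarantees, in all dimensions, a relative residual below $\rho^N$ after $N$ solves. We then consider nonlinear systems with Kantorovich number $h\ge8$, under hypotheses imposed on a thin tube around the Newton path, when only the initial Jacobian can be inverted. The dimension-free cost of reducing the residual by a factor $\varepsilon\le h^{-4}$ with a deterministic transpose-free method is $e^{ch+O(\log h)}\log(1/\varepsilon)$. Here $c=2$ under an affine invariant Lipschitz condition and $c=\pi/2$ under the classical one.

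**Key words.** updating preconditioners, inexact Newton method, nonsymmetric systems, transpose-free iterations, oracle complexity

**AMS subject classifications.** 65F08, 65F10, 65H10, 65Y20

## 1. Introduction.

An inexact Newton method [4] for $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^n$, has to solve approximately a sequence of systems

$$J(x_k)s_k=-F(x_k),\tag{1.1}$$

where $J=F'$. A good preconditioner is expensive to build. One would like to build it once, as an approximation $B_0$ of $J(x_0)$, and adapt it to the later systems.

Bergamaschi, Bru, Martínez and Putti [2] state the goal as finding a preconditioner $P$ with the smallest constant in

$$\|I-PJ(x_k)\|\le C.\tag{1.2}$$

They correct $B_0$ by Broyden updates and prove that $C$ is small when $x_0$ is close to a root and $B_0$ is close to the Jacobian there. Their argument adds up the errors of the successive steps, so it gives no guarantee once the Jacobian has moved far. In their experiments $B_0$ is best recomputed every few steps.

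We ask what can be guaranteed far from the starting point, if $B_0$ is never recomputed. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and arithmetic is exact. We assume only that real nonsingular matrices $A_0,\dots,A_m$ satisfy

$$\|I-A_kA_{k-1}^{-1}\|\le\delta_k,\qquad 0<\delta_k<1,\quad k=1,\dots,m,\tag{1.3}$$

with known $\delta_k$. In the application $A_0=B_0$, and the other matrices are successive Jacobians. The available operations are *solves* $v\mapsto A_0^{-1}v$ and *products* $v\mapsto A_kv$. Set

$$\kappa=\prod_{k=1}^m\frac{1+\delta_k}{1-\delta_k},\qquad \rho=\frac{\kappa-1}{\kappa+1}=\tanh\Big(\sum_{k=1}^m\operatorname{artanh}\delta_k\Big).\tag{1.4}$$

For symmetric positive definite matrices, spectral equivalence is transitive, and damped Richardson iteration preconditioned by $A_0$ has convergence factor at most $\rho$. Without symmetry this fails completely. After six links with $\delta_k=1/2$, GMRES can stagnate for arbitrarily many steps, even if $A_0^{-1}$ has received an update of bounded rank (Example 5.3).

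Our main result is that the factor $\rho$ can nevertheless be attained, and cannot be improved. We define a preconditioner $P^{(N)}$, applied by $N$ solves and $mN$ products, such that

$$\|I-A_mP^{(N)}\|\le e\kappa^3(N+1)\rho^N\tag{1.5}$$

for every chain (1.3) in every dimension (Theorem 3.3). The same theorem has a version for left preconditioning, as in (1.2). Conversely, in large dimension, any deterministic method that makes $N$ solves leaves a relative residual of at least $\rho^N$ on some chain, whatever its budget of products (Theorem 5.2). Thus, under the best possible update, two preconditioning errors combine as

$$\frac{\delta_1+\delta_2}{1+\delta_1\delta_2},$$

and their total never reaches one. Theorem 6.1 carries the analysis over to nonlinear systems and gives the exponents $2$ and $\pi/2$ in the setting described in the abstract.

Secant preconditioners were studied in [10], [11], and updates of factorized preconditioners in [7]. Dunagan and Harvey [8] and Vladu [18] prove amortized bounds for rank-one updates of positive definite matrices, by means of a determinantal potential. For a single nonsymmetric matrix, transpose-free methods may need order $n$ products even at condition number one [12], [5]. Chen et al. [3] determine the order of their complexity for a normal matrix whose spectrum avoids a sector. Condition (1.3) gives neither normality nor such a sector: the spectrum of $A_mA_0^{-1}$ may surround the origin.

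The closest earlier constructions known to us are Ulm's update $P_k=P_{k-1}(2I-A_kP_{k-1})$ [17] and homotopic residual correction [15]. Nested iterations of this kind already give bounds independent of $n$. In matrix-free form, however, every level of nesting at least doubles the number of solves. Our iteration is not nested and loses nothing in the convergence factor.

Several of our tools are classical. Deriving an iteration from a power series is as in [14]. The guess that a chain of analytic discs can be replaced by a single disc was suggested by Lempert's theorem [9], which the proofs do not use. The lower bounds use the resisting oracle of [13]. The constant $\pi/2$ has the same conformal origin as in analytic continuation along a strip [16].

Section 2 constructs the preconditioner, Section 3 proves (1.5), and Section 4 shows how to apply it. Section 5 proves optimality. Section 6 treats the nonlinear problem, and Section 7 lists what remains open.

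## 2. Preconditioning by averaged splitting.

We split a multiple of $A_m$ into $A_0$ and $m$ further terms. Each of these will act on its own moving average of the past iterates.

Let $\rho_0=0$, $c_0=1$, and

$$\rho_k=\frac{\rho_{k-1}+\delta_k}{1+\rho_{k-1}\delta_k},\qquad c_k=c_{k-1}(1+\rho_{k-1}\delta_k),\qquad \hat A_k=A_k/c_k.\tag{2.1}$$

Then $0=\rho_0<\rho_1<\dots<\rho_m=\rho$. The line through $(\rho_{k-1},\hat A_{k-1})$ and $(\rho_k,\hat A_k)$ has slope and intercept

$$S_k=\frac{\hat A_k-\hat A_{k-1}}{\rho_k-\rho_{k-1}},\qquad M_k=\hat A_{k-1}-\rho_{k-1}S_k=\hat A_k-\rho_kS_k .$$

Put $S_0=0$ and $D_i=S_{i+1}-S_i$ for $0\le i<m$. Since $M_1=A_0$ and $M_{k+1}=M_k-\rho_kD_k$,

$$S_k=\sum_{i<k}D_i,\qquad M_k=A_0-\sum_{i<k}\rho_iD_i,\qquad \hat A_m=A_0+\sum_{i<m}(\rho-\rho_i)D_i.\tag{2.2}$$

The last identity is our splitting. Starting from $\bar x_i^{(0)}=0$, we iterate

$$\begin{aligned}A_0x^{(l+1)}&=b/c_m-\sum_{i<m}(\rho-\rho_i)D_i\bar x_i^{(l)},\\ \bar x_i^{(l+1)}&=\rho\rho_i\,\bar x_i^{(l)}+(1-\rho\rho_i)\,x^{(l+1)},\qquad 0\le i<m.\end{aligned}\tag{2.3}$$

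The preconditioner is the linear map $P^{(N)}:b\mapsto x^{(N)}$. For $m=1$, (2.3) is Richardson's iteration.

The parameters (2.1) turn (1.3) into a comparison of slopes and intercepts.

**LEMMA 2.1.** *Let (1.3) hold. For $v\in\mathbb C^n$ and $1\le k\le m$,*

$$\|\hat A_kv\|\le(1+\rho_k)\|A_0v\|,\qquad \|S_kv\|\le\|M_kv\|\le\kappa\|A_0v\|.$$

*Proof.* Write $r=\rho_{k-1}$ and $A_k=(I+\delta_kE)A_{k-1}$ with $\|E\|\le1$. Then

$$\|\hat A_kv\|\le\frac{1+\delta_k}{1+r\delta_k}\|\hat A_{k-1}v\|=\frac{1+\rho_k}{1+r}\|\hat A_{k-1}v\|,$$

and the first bound follows by induction. From $\rho_k-r=\delta_k(1-r^2)/(1+r\delta_k)$ we get

$$S_k=\frac{E-rI}{1-r^2}\hat A_{k-1},\qquad M_k=\frac{I-rE}{1-r^2}\hat A_{k-1}.$$

The inequality $\|S_kv\|\le\|M_kv\|$ now follows from

$$\|(I-rE)y\|^2-\|(E-rI)y\|^2=(1-r^2)\big(\|y\|^2-\|Ey\|^2\big)\ge0.\tag{2.4}$$

Finally, $\|M_kv\|\le\|\hat A_{k-1}v\|/(1-r)\le\frac{1+r}{1-r}\|A_0v\|\le\kappa\|A_0v\|$. □

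## 3. Convergence analysis.

Let $\chi=\rho+\rho^{-1}-2>0$ and

$$a(r)=(1-r/\rho)(1-\rho r)=(1-r)^2-\chi r.$$

Iteration (2.3) is governed by the rational matrix function

$$\mathcal A(z)=A_0+\sum_{i<m}\frac{a(\rho_i)\,z}{1-\rho_iz}\,D_i.\tag{3.1}$$

It satisfies $\mathcal A(0)=A_0$ and, by (2.2), $\mathcal A(\rho)=\hat A_m$. The main step is to prove that $\mathcal A(z)$ is nonsingular in the whole open unit disc. This rests on a scalar lemma.

**LEMMA 3.1.** *Fix $|z|<1$ and let $\lambda=|z|^2$. The function $g(r)=|1-rz|^2/a(r)$ is nondecreasing on $[0,\rho)$, with $g(0)=1$. The matrix*

$$K_{ij}=g\big(\min(\rho_i,\rho_j)\big)(1-\rho_i\rho_j)-(1-\lambda\rho_i\rho_j),\qquad 0\le i,j<m,$$

*is positive semidefinite.*

*Proof.* We have

$$g(r)=\Big|1+\frac r{1-r}(1-z)\Big|^2\Big(1-\frac{\chi r}{(1-r)^2}\Big)^{-1}.$$

Both factors are positive and nondecreasing on $[0,\rho)$, the first because $\operatorname{Re}(1-z)>0$. Define

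$$f_+(r)=\frac{g(r)(1-r)-(1-\lambda r)}{1+r},\qquad f_-(r)=\frac{g(r)(1+r)-(1+\lambda r)}{1-r}.$$

Using $(1-r)^2=a(r)+\chi r$ and $|1-rz|^2-(1-r)(1-\lambda r)=r|1-z|^2$, we find

$$f_+(r)=\frac r{1-r^2}\big(|1-z|^2+\chi g(r)\big),\qquad f_-(r)=\frac{(g(r)-1)(1+r)+(1-\lambda)r}{1-r}.$$

So $f_+$ and $f_-$ are nonnegative and nondecreasing. With $r=\min(\rho_i,\rho_j)$, expanding their definitions gives

$$2K_{ij}=f_+(r)(1+\rho_i)(1+\rho_j)+f_-(r)(1-\rho_i)(1-\rho_j).$$

For nonnegative nondecreasing $f$, the matrix $f(\min(\rho_i,\rho_j))$ is a nonnegative combination of the rank-one matrices $\mathbf 1_{i\ge l}\mathbf 1_{j\ge l}$. It is therefore positive semidefinite, and $2K$ is a sum of diagonal congruences of two such matrices. □

**LEMMA 3.2.** *Let (1.3) hold. For $|z|<1$ and $v\in\mathbb C^n$,*

$$\|\mathcal A(z)v\|\ge\frac{1-|z|}{\kappa}\|A_0v\|.$$

*Proof.* Let $v\ne0$, $y=A_0v$ and $d_i=D_iv$. Put $t_i=1/g(\rho_i)$ for $i<m$, and $t_m=0$. By Lemma 3.1, the numbers $p_k=t_{k-1}-t_k$, $1\le k\le m$, are nonnegative with sum one. Also $\sum_{k>i}p_k=t_i$.

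Since $a(\rho_i)z/(1-\rho_iz)=t_i(z-\lambda\rho_i)$, we have $\mathcal A(z)v=u+zw$, where by (2.2)

$$u=y-\lambda\sum_it_i\rho_id_i=(1-\lambda)y+\lambda\sum_kp_kM_kv,\qquad w=\sum_it_id_i=\sum_kp_kS_kv.$$

Lemma 2.1 shows that $\|u\|,\|w\|\le\kappa\|y\|$, and that

$$\Sigma=\sum_kp_k\big(\|M_kv\|^2-\|S_kv\|^2\big)\ge0.$$

Let $\xi=\operatorname{Re}\langle y,\sum_it_i\rho_id_i\rangle$. Expanding the squares, we obtain

$$\begin{aligned}\Sigma&=\|y\|^2-2\xi-\sum_{i,j}t_{\max(i,j)}(1-\rho_i\rho_j)\langle d_i,d_j\rangle,\\ \|u\|^2-\lambda\|w\|^2&=\|y\|^2-2\lambda\xi-\lambda\sum_{i,j}t_it_j(1-\lambda\rho_i\rho_j)\langle d_i,d_j\rangle.\end{aligned}$$

Subtract $\lambda$ times the first line from the second, and use $t_{\max(i,j)}=t_it_j\,g(\min(\rho_i,\rho_j))$. By Lemma 3.1,

$$\|u\|^2-\lambda\|w\|^2=(1-\lambda)\|y\|^2+\lambda\Sigma+\lambda\sum_{i,j}K_{ij}\langle t_id_i,t_jd_j\rangle\ge(1-\lambda)\|y\|^2.$$

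Consequently

$$\|\mathcal A(z)v\|\ge\|u\|-|z|\|w\|=\frac{\|u\|^2-\lambda\|w\|^2}{\|u\|+|z|\|w\|}\ge\frac{(1-|z|^2)\|y\|^2}{(1+|z|)\kappa\|y\|}.\qquad\square$$

**THEOREM 3.3.** *Let (1.3) hold. For every $N\ge1$,*

$$\|I-A_mP^{(N)}\|\le e\kappa^3(N+1)\rho^N.$$

*In particular, this norm is at most $\eta\in(0,1)$ when $N\ge\kappa\log(e\kappa^4/\eta)$. If (1.3) is replaced by $\|I-A_{k-1}^{-1}A_k\|\le\delta_k$, the same bounds hold for $\|I-P^{(N)}A_m\|$.*

*Proof.* By Lemma 3.2, $\mathcal A(z)^{-1}=\sum_{l\ge0}X_lz^l$ for $|z|<1$, and $\|A_0\mathcal A(z)^{-1}\|\le\kappa/(1-|z|)$. Cauchy's estimate on the circle $|z|=l/(l+1)$ gives $\|A_0X_l\|\le e\kappa(l+1)$ for $l\ge1$. The bound is trivial for $l=0$.

Consider the formal series $x(\zeta)=\sum_{l\ge0}x^{(l+1)}\zeta^l$. The second line of (2.3) gives

$$\sum_{l\ge0}\bar x_i^{(l)}\zeta^l=\frac{(1-\rho\rho_i)\zeta}{1-\rho\rho_i\zeta}\,x(\zeta).$$

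Since $(\rho-\rho_i)(1-\rho\rho_i)=\rho\,a(\rho_i)$, the first line becomes $\mathcal A(\rho\zeta)x(\zeta)=b/(c_m(1-\zeta))$. Hence

$$P^{(N)}=c_m^{-1}\sum_{l<N}\rho^lX_l.\tag{3.2}$$

As $\mathcal A(\rho)=\hat A_m$, we get $I-A_mP^{(N)}=\hat A_m\sum_{l\ge N}\rho^lX_l$. By Lemma 2.1, its norm is at most

$$(1+\rho)e\kappa\sum_{l\ge N}(l+1)\rho^l\le e\kappa\frac{1+\rho}{(1-\rho)^2}(N+1)\rho^N\le e\kappa^3(N+1)\rho^N.$$

The second claim follows from $\rho\le e^{-2/\kappa}$ and $N+1\le\kappa e^{N/\kappa}$. For the third, apply the result to the transposed chain, whose preconditioner is $(P^{(N)})^T$ by (3.1) and (3.2). □

**REMARK 3.4.** Let $A(t)$ be a $C^1$ path of nonsingular matrices with relative length $\ell=\int\|A'A^{-1}\|\,dt>0$. Cut it into $m>2\ell$ arcs of equal length. By Gronwall's inequality the end points satisfy (1.3) with $\delta_k=e^{\ell/m}-1$. Thus $\rho\to\tanh\ell$ as $m\to\infty$.

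## 4. Notes on implementation.

The matrices $D_i$ are never formed. With the vectors $u_k$ of step 1 below, summation by parts gives

$$\sum_{i<m}(\rho-\rho_i)D_i\bar x_i=\sum_{k=1}^m(\hat A_k-\hat A_{k-1})u_k=\sum_{k=1}^m\hat A_k(u_k-u_{k+1})-A_0u_1.$$

So (2.3) takes the following form.

**AVERAGED SPLITTING ALGORITHM**

Input: $b$, $\delta_1,\dots,\delta_m$, $N$

- Compute $\rho_k,c_k$ from (2.1) and set $\bar x_0=\dots=\bar x_{m-1}=0$.
- REPEAT $N$ times
  1. $u_k=\dfrac{(\rho-\rho_{k-1})\bar x_{k-1}-(\rho-\rho_k)\bar x_k}{\rho_k-\rho_{k-1}}$ for $1\le k<m$; $\;u_m=\bar x_{m-1}$; $\;u_{m+1}=0$.
  2. $x=u_1+A_0^{-1}\big(b/c_m-\sum_{k=1}^mA_k(u_k-u_{k+1})/c_k\big)$.
  3. $\bar x_i=\rho\rho_i\bar x_i+(1-\rho\rho_i)x$ for $0\le i<m$.
- RETURN $x=P^{(N)}b$.

A step costs one solve, $m$ mutually independent products and $O(m)$ vector updates. The storage is $O(m)$ vectors for any $N$. No product with $A_0$ occurs, so $A_0$ may be given by an incomplete factorization or by an approximate inverse, provided (1.3) holds.

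The algorithm computes no scalar products. Theorem 3.3 therefore holds in any inner product norm in which (1.3) is true, and that norm need not be known.

In a Newton method the products are directional derivatives of $F$ at earlier iterates. Updating the preconditioner means storing one more iterate and one more bound $\delta_k$.

## 5. Optimality.

We consider all deterministic methods that see the matrices only through solves and products. The arguments of these operations, and the output, may be arbitrary functions of the earlier answers. Write $E_N=\operatorname{span}(e_1,\dots,e_N)\subset\mathbb R^p$.

**LEMMA 5.1.** *Let $p\ge N+1$ and $n\ge p+q+1$. Let $b\in\mathbb R^n$ be a unit vector and let $T_0\in\mathbb R^{p\times p}$ be nonsingular and upper triangular. For unknown orthogonal $U,V$, let a deterministic method be allowed to*

- *multiply by $U(T\oplus\sigma I)V^T$, for any upper Hessenberg $T\in\mathbb R^{p\times p}$ and $\sigma\in\mathbb R$;*
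- *solve with $U(T_0\oplus I)V^T$.*

*Suppose it makes at most $q$ operations, of which at most $N$ are solves. Then there are $U,V$ with $Ue_1=b$ for which its output $x$ satisfies, for every $T\in\mathbb R^{p\times p}$,*

$$\|b-U(T\oplus I)V^Tx\|\ge\min_{y\in E_N}\|e_1-Ty\|.$$

*Proof.* We fix the columns $u_i$ of $U$ and $v_i$ of $V$ as the method runs, keeping each family orthonormal. After $j$ solves, the fixed columns are $u_1=b,u_2,\dots,u_{j+1}$ and $v_1,\dots,v_j$, together with one pair $(u_i,v_i)$, $i>p$, for each operation so far.

When a product with $w$ is requested, fix a new pair with $i>p$, choosing $v_i$ so that $w$ lies in the span of the fixed columns of $V$. As $T$ is Hessenberg, the answer involves only fixed columns.

When a solve with $w$ is requested, fix a new pair with $i>p$, choosing $u_i$ so that $w$ lies in the span of the fixed columns of $U$. Then fix $v_{j+1}$ and $u_{j+2}$ arbitrarily. As $T_0^{-1}$ is upper triangular, the answer again involves only fixed columns.

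Treat the output as one more product request, and complete $U$ and $V$. All answers are consistent with this completion. The first $p$ entries of $V^Tx$ form a vector $y\in E_N$, and the first $p$ entries of $U^T(b-U(T\oplus I)V^Tx)$ form $e_1-Ty$. □

**THEOREM 5.2.** *Fix $\delta_1,\dots,\delta_m\in(0,1)$, integers $q\ge N\ge1$ and $n\ge N+q+2$, and a unit vector $b\in\mathbb R^n$. For every deterministic method that makes at most $q$ operations, of which at most $N$ are solves, there is a chain (1.3) on which its output satisfies*

$$\|b-A_mx\|\ge\rho^N.$$

*Proof.* Let $p=N+1$ and $s=\sqrt{1-\rho^2}$. Define a Hessenberg matrix $X$ by

$$Xe_1=\rho e_1+se_2,\qquad Xe_j=e_{j+1}\ \ (2\le j\le N),\qquad Xe_p=0.\tag{5.1}$$

Its nonzero columns are orthonormal, so $\|X\|\le1$. Put $T_k=c_k(I-\rho_kX)$ and $A_k=U(T_k\oplus I)V^T$. Then $T_0=I$ and

$$T_kT_{k-1}^{-1}=I+\delta_k(\rho_{k-1}I-X)(I-\rho_{k-1}X)^{-1},$$

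so (1.3) holds by (2.4). The unit vector $(\rho^N,s\rho^{N-1},\dots,s\rho,s)^T$ is orthogonal to the first $N$ columns of $I-\rho X$. Therefore

$$\min_{y\in E_N}\|e_1-(I-\rho X)y\|\ge\rho^N,\tag{5.2}$$

and Lemma 5.1 applies. □

Theorems 3.3 and 5.2 identify $\rho$ as the optimal dimension-free convergence factor per solve. The next example, a variant of the cyclic shift example of [12], shows that GMRES with a low-rank update of $A_0^{-1}$ has no such guarantee.

**EXAMPLE 5.3.** Let $n\ge(N+1)(rN+1)$ be odd. The cyclic shift $Z$ of order $n$ has determinant one, so $Z=e^W$ with $W$ real skew-symmetric and $\|W\|\le\pi$. The matrices $A_k=(\sqrt3/2)^ke^{kW/6}$, $0\le k\le6$, satisfy (1.3) with $\delta_k=1/2$.

Let $P=I+GH^T$, with $G,H\in\mathbb R^{n\times r}$, be any update of $A_0^{-1}=I$ of rank at most $r$. Choose $b\ne0$ supported on the indices $1+i(N+1)$, $0\le i\le rN$, and satisfying the $rN$ linear conditions $H^TZ^jb=0$, $0\le j<N$. For $1\le j\le N$, the vector $(A_6P)^jb$ is then a multiple of $Z^jb$, which is orthogonal to $b$. Hence $N$ steps of GMRES preconditioned by $P$ leave the residual unchanged.

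## 6. The cost of the inexact Newton method.

Let $F\in C^2(\mathbb R^n,\mathbb R^n)$, $F(x_0)\ne0$ and $h\ge8$. Let $\mathcal T$ be the set of points at distance less than $\|F(x_0)\|/h^2$ from the segment $[0,F(x_0)]$. We assume that $F$ maps an open set $\Omega\ni x_0$ diffeomorphically onto $\mathcal T$. Thus $\Omega$ is a tube around the Newton path. On $\Omega$ we impose one of two conditions.

**(A)** $\|F''(x)[u,v]\|\le\omega\|J(x)u\|\,\|J(x)v\|$ for all $u,v$, where $\omega\|F(x_0)\|\le h$.

**(B)** $\|J(x)^{-1}\|\le\alpha$ and $\|F''(x)\|\le\gamma$, where $\alpha^2\gamma\|F(x_0)\|\le h$.

Condition (A) is the differential form of Deuflhard's affine contravariant Lipschitz condition [6]. Condition (B) extends the standard assumptions of [2] along the path. It implies (A) with $\omega=\alpha^2\gamma$.

An *operation* is now an evaluation of $F(x)$, $J(x)v$ or $J(x_0)^{-1}v$, for any $x$ and $v$. Let $\mathcal N(h,\varepsilon)$ be the least number of operations with which a deterministic method, given $x_0,h,\varepsilon$, finds $x$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ for every $n$ and every $F$ in the class.

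**THEOREM 6.1.** *Let $c=2$ for class (A) and $c=\pi/2$ for class (B). There is an absolute constant $C$ such that, for $h\ge8$ and $0<\varepsilon\le h^{-4}$,*

$$\tfrac14\big(e^{c(h-7)}-1\big)\log\frac1\varepsilon\ \le\ \mathcal N(h,\varepsilon)\ \le\ Ch^7e^{ch}\log\frac1\varepsilon.$$

The proof occupies the rest of this section.

### 6.1. A preconditioner for condition (B).

A uniform bound on the inverses allows a different matrix function in place of (3.1). It is built from the classical kernel for functions analytic in a strip [1], and it leads to a long recurrence.

**LEMMA 6.2.** *Suppose $\|A_k^{-1}\|\le\alpha$ for $0\le k\le m$, and $\alpha\|A_k-A_{k-1}\|\le\delta\le1/5$ for $1\le k\le m$. Put*

$$\mu=\delta^{-2}\exp\frac{\pi m\delta}{2(1-2\delta)},\qquad N=\lceil\mu\log(2\mu)\rceil.$$

*There is a matrix $P$ with $\|I-A_mP\|\le1/2$ that can be applied by $N$ solves and at most $mN$ products, with scalar coefficients depending only on $m$ and $\delta$.*

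*Proof.* Scale the matrices so that $\alpha=1$, and put $\ell=m\delta$. Let $A(t)$ be the piecewise linear interpolant with $A(k\delta)=A_k$, constant for $t\le0$ and for $t\ge\ell$. Then $\|A'\|\le1$ and $\|A(t)v\|\ge(1-\delta/2)\|v\|$.

Let $\sigma=1-2\delta$ and $\beta=\pi/(2\sigma)$. The function $\Phi(w)=\frac2\pi\arctan e^{\beta w}$ is holomorphic for $|\operatorname{Im}w|<\sigma$ and satisfies $\Phi(w)+\Phi(-w)=1$. For $L\ge0$ and $|y|<\sigma$, the power series of the arctangent gives

$$\int_{-\infty}^{-L}|\Phi(s+iy)|\,ds\le\frac2{\pi\beta}\sum_{j\ge0}\frac{e^{-(2j+1)\beta L}}{(2j+1)^2}\le\frac\sigma2e^{-\beta L}.\tag{6.1}$$

Define $G(w)=A_0+\int_0^\ell\Phi(w-t)A'(t)\,dt$, and compare it with $A(s)=A_0+\int_0^\ell\mathbf 1_{t<s}A'(t)\,dt$. Using (6.1) with $L=0$ on each side of $t=\operatorname{Re}w$, we get

$$\|G(w)-A(\operatorname{Re}w)\|\le\sigma.$$

Now fix $L$ by $e^{-\beta L}=\delta$. Then (6.1) gives $\|G(-L)-A_0\|\le\delta/2$ and $\|G(\ell+L)-A_m\|\le\delta/2$.

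The map $w(z)=-L+\beta^{-1}\log\frac{1+z}{1-z}$ sends the unit disc onto the strip, and sends $z_*=(\mu-1)/(\mu+1)$ to $\ell+L$. Let

$$\mathcal B(z)=G(w(z))-G(-L)+A_0.$$

For $|z|<1$ the preceding bounds yield

$$\mathcal B(0)=A_0,\quad\|\mathcal B(z)v\|\ge\delta\|v\|,\quad\|\mathcal B(z)-A_m\|\le\ell+1-\delta,\quad\|\mathcal B(z_*)-A_m\|\le\delta.$$

Thus $\mathcal B(z)^{-1}=\sum_lY_lz^l$ in the disc, and $\|A_m\mathcal B(z)^{-1}\|\le(\ell+1)/\delta\le\mu$. Cauchy's estimate gives $\|A_mY_l\|\le\mu$. For $P=\sum_{l<N}z_*^lY_l$ we obtain

$$\|I-A_mP\|\le\frac\delta{1-\delta}+\frac{\mu z_*^N}{1-z_*}\le\frac14+\mu^2e^{-2N/\mu}\le\frac12.$$

The $j$th Taylor coefficient of $\mathcal B$ is $\sum_{k=0}^mb_{jk}A_k$, with real $b_{jk}$ depending only on $m$ and $\delta$. Hence $Y_0v=A_0^{-1}v$ and

$$Y_lv=-A_0^{-1}\sum_{k=0}^mA_k\sum_{j=1}^lb_{jk}Y_{l-j}v.$$

This takes one solve and $m$ products, since the term $k=0$ needs none. □

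### 6.2. The upper bound.

Multiply $F$ by a constant so that $\|F(x_0)\|=h$. Then $\mathcal T$ has radius $1/h$ and (A) holds with $\omega=1$. In class (B) we also have $\alpha^2\gamma\le1$.

**LEMMA 6.3.** *Let $x\in\Omega$ and $\sigma=\|J(x)s\|\le1/2$. Suppose $\mathcal T$ contains the closed ball of radius $2\sigma$ about $F(x)$. Then $[x,x+s]\subset\Omega$ and*

$$\|I-J(x+s)J(x)^{-1}\|\le\frac\sigma{1-\sigma},\qquad\|F(x+s)-F(x)-J(x)s\|\le\sigma^2.$$

*In class (B), also $\alpha\|J(x+s)-J(x)\|\le\sigma$.*

*Proof.* While $x+ts$ remains in $\Omega$, the function $\phi(t)=\|J(x+ts)s\|$ satisfies $\phi'\le\phi^2$. Hence $\phi(t)\le\sigma/(1-t\sigma)\le2\sigma$ for $t\le1$. So $x+ts$ stays in the preimage of the ball, a compact subset of $\Omega$, and cannot leave $\Omega$.

By (A) and Gronwall's inequality,

$$\|(J(x+ts)-J(x))v\|\le\frac{t\sigma}{1-t\sigma}\|J(x)v\|.$$

Taking $t=1$ gives the first bound, and integrating with $v=s$ gives the second. The last follows from $\alpha\gamma\|s\|\le\alpha^2\gamma\sigma$. □

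Let $m=\lceil100h^2\rceil$, $d=h/m\le1/(100h)$ and $\delta=d(1+7d)$. Set $y_k=(1-k/m)F(x_0)$ and $J_k=J(x_k)$. The method is

$$x_{k+1}=x_k+P_k\big(y_{k+1}-F(x_k)\big)\quad(k<m),\qquad x_{k+1}=x_k-P_mF(x_k)\quad(k\ge m),$$

where $P_0=J_0^{-1}$ and the other $P_k$, constructed below, satisfy $\|I-J_kP_k\|\le d$.

*The first $m$ steps.* Suppose $\|F(x_k)-y_k\|\le3d^2$, which is true for $k=0$. The step $s$ has

$$\sigma=\|J_ks\|\le(1+d)(d+3d^2)\le d(1+5d).$$

Lemma 6.3 applies because $3d^2+2\sigma<3d<1/h$. It gives

$$\|F(x_{k+1})-y_{k+1}\|\le d(d+3d^2)+\sigma^2\le3d^2,\qquad\|I-J_{k+1}J_k^{-1}\|\le\delta.$$

In class (B) it also gives $\alpha\|J_{k+1}-J_k\|\le\delta$.

*The preconditioners.* When $x_k$ is reached, $1\le k\le m$, the chain $J_0,\dots,J_k$ therefore satisfies the hypotheses of Theorem 3.3, and in class (B) those of Lemma 6.2. Since $\operatorname{artanh}\delta\le\delta/(1-2\delta)$ and $m\delta/(1-2\delta)\le h+1$, we have

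$$\kappa\le e^{2h+2},\qquad \mu=O(h^2e^{\pi h/2}).$$

In either class we obtain $P$ with $\|I-J_kP\|\le1/2$, whose application takes $O(h^3e^{ch})$ solves and $O(h^5e^{ch})$ operations. Take

$$P_k=P\sum_{0\le i<\lceil\log_2(1/d)\rceil}(I-J_kP)^i.$$

Then $\|I-J_kP_k\|\le d$, and applying $P_k$ takes $O(h^5e^{ch}\log h)$ operations.

*The remaining steps.* We claim that

$$\|F(x_{m+j})\|\le3d^22^{-j},\qquad\|I-J_{m+j}P_m\|\le d+20d^2(1-2^{-j})\le\tfrac14.$$

This holds for $j=0$. If it holds for $j$, the next step has $\sigma\le\frac54\|F(x_{m+j})\|\le4d^22^{-j}$. By Lemma 6.3, the residual is multiplied by at most $\frac14+5d^2\le\frac12$, and

$$\|(J_{m+j+1}-J_{m+j})P_m\|\le2\sigma\cdot\tfrac54\le10d^22^{-j}.$$

The claim follows. Hence $m+\lceil\log_2(1/\varepsilon)\rceil$ steps suffice. As $\log h\le\log(1/\varepsilon)$, this proves the upper bound.

### 6.3. Two model problems and the lower bound.

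Consider a method that succeeds on the class with a bounded number of operations, of which at most $N\ge1$ are solves. Let $\tau=h-7$, and now put $\rho=\tanh(c\tau/2)$.

For each class we give a smooth family $T(t)$, $t\in\mathbb R$, of nonsingular upper Hessenberg matrices of order $p\ge N+1$, with $T(0)$ upper triangular, such that

$$\|T'y\|\le\|Ty\|,\qquad\|T''y\|\le\|Ty\|,\qquad\min_{y\in E_N}\|e_1-T(\tau)y\|\ge\rho^N.\tag{6.2}$$

**Class (A).** Take $T(t)=(\cosh t)I-(\sinh t)X$, with $X$ from (5.1). Then $T''=T$ and $\|Ty\|^2-\|T'y\|^2=\|y\|^2-\|Xy\|^2\ge0$. The last bound in (6.2) is (5.2).

**Class (B).** We use an argument of Bernstein–Walsh type. Let $\nu$ be the harmonic measure of the strip $|\operatorname{Im}\lambda|<1$ at the point $\tau$. If $f$ is a real polynomial of degree at most $N$, then $f(1/\lambda)\tanh^N(\pi\lambda/4)$ is holomorphic and bounded on the closed strip. Since $|\tanh(\pi\lambda/4)|=1$ on the boundary,

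$$\rho^{2N}|f(1/\tau)|^2\le\int|f(1/\lambda)|^2\,d\nu(\lambda).\tag{6.3}$$

These integrals depend on finitely many moments of $\nu$. By Carathéodory's theorem, they are unchanged if $\nu$ is replaced by a suitable probability measure with finitely many atoms $\lambda_j$ on the boundary, of masses $\nu_j$.

Identify $\mathbb C$ with $\mathbb R^2$. Let $M$ be the real block diagonal matrix of multiplication by the $\lambda_j$, and let $u=(\sqrt{\nu_j})_j$. The right side of (6.3) equals $\|f(M^{-1})u\|^2$. It is positive for $f\ne0$, so $u,M^{-1}u,\dots,M^{-N}u$ are linearly independent.

Choose an orthogonal $U_0$ with $U_0e_1=u$ such that $H=U_0^TM^{-1}U_0$ is upper Hessenberg. Factor $U_0^TM=RV_0^T$, with $R$ upper triangular and $V_0$ orthogonal. Define

$$T(t)=U_0^T(M-tI)V_0=(I-tH)R.$$

Then $T''=0$ and $\|T'\|=1$. Also $\|T(t)^{-1}\|\le1$, because $|\lambda_j-t|\ge1$.

If $y\in E_N$, then $Ry\in E_N=\operatorname{span}(e_1,He_1,\dots,H^{N-1}e_1)$. Hence $e_1-T(\tau)y=f(H)e_1$ for a real polynomial $f$ of degree at most $N$ with $f(1/\tau)=1$. Now (6.3) gives the last bound in (6.2).

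**The nonlinear problem.** In both cases let $A(t)=U(T(t)\oplus I)V^T$, let $b$ be a unit vector, and set

$$F(t,v)=\big(t-\tau,\ A(t)v-b/h\big),\qquad x_0=(0,0).$$

This is a diffeomorphism of $\mathbb R\times\mathbb R^n$ with $J(x_0)=1\oplus A(0)$ and $\|F(x_0)\|\le h-6$. On $\Omega=F^{-1}(\mathcal T)$ we have $\|A(t)v\|\le2/h$. For $\xi=(s,w)$,

$$J\xi=(s,z),\quad z=Aw+sA'v,\qquad F''[\xi,\xi]=(0,\ 2sA'w+s^2A''v).$$

By (6.2), $\|A'w\|\le\|Aw\|\le\|z\|+2|s|/h$. Therefore

$$\|F''[\xi,\xi]\|\le2|s|\|z\|+6s^2/h\le(1+6/h)\|J\xi\|^2.$$

By polarization we may take $\omega=1+6/h$. For the second family we also have $\|F''\|\le1$ and $\|v\|\le2/h$, so that $\|J^{-1}\|\le1+2/h$ and $\alpha^2\gamma\le1+6/h$. Since $(1+6/h)(h-6)\le h$, each family belongs to its class for all orthogonal $U,V$.

Let $(t,v)$ be the output of the method. Then $|t-\tau|\le\varepsilon(h-6)\le1$ and $\|A(t)v\|\le2/h$. By (6.2) and Gronwall's inequality,

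$$\|A(\tau)v-A(t)v\|\le(e^{|t-\tau|}-1)\|A(t)v\|\le4|t-\tau|/h.$$

It follows that

$$\|b-A(\tau)(hv)\|\le h(1+4/h)\,\varepsilon(h-6)\le\varepsilon h^2\le\sqrt\varepsilon.$$

Each operation on $F$ can be simulated by one solve with $A(0)$, or by at most two products with $A(t)$ and $A'(t)$. For large $n$, Lemma 5.1 and (6.2) thus give $U,V$ for which the left side is at least $\rho^N$. Hence $N\log(1/\rho)\ge\frac12\log(1/\varepsilon)$. Finally,

$$\log(1/\rho)\le1/\rho-1=\frac{2}{e^{c\tau}-1},$$

which completes the proof of Theorem 6.1. □

## 7. Conclusions.

An initial preconditioner can be carried along any chain (1.3), provided that products with the intermediate matrices remain available. The best convergence factor per solve that a deterministic transpose-free method can guarantee in all dimensions is exactly (1.4), and the short recurrence (2.3) attains it. For the two nonlinear classes of Section 6, the cost of never recomputing the preconditioner is determined up to a power of $h$.

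These are worst-case results in exact arithmetic, and we have not tested the algorithms numerically. Problems whose Jacobians change by nearly low-rank matrices may be much easier. The lower bound of Theorem 6.1 concerns hypotheses on a thin tube, and we do not claim the same exponents when they hold on all of $\mathbb R^n$. We also leave open whether the factor $\kappa^3(N+1)$ in (1.5) can be reduced, and whether $\rho$ can be attained without knowing the $\delta_k$.
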